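# A SHORT PROOF OF THE SPECTRAL DISK BOUND AND THE CLOSED-FORM PARAMETER RULES FOR ADMM AND OVER-RELAXED ADMM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For linear quadratic problems, Anonymous (2027) encloses the spectrum of the ADMM iteration matrix in a disk determined by four extreme eigenvalues, and derives closed-form parameters for ADMM and over-relaxed ADMM (oADMM). We give a short, self-contained proof of the enclosure and of both parameter rules. The enclosure follows from one inequality of Bauer–Fike type, with no case distinctions. The oADMM rule, originally obtained by comparing six curves, follows from the monotonicity of the fractions $(\theta+s)/(\theta+t)$. No hypothesis is added. The argument also shows which of the four candidate penalties for oADMM is the minimizer.

## 1 INTRODUCTION

This paper concerns the linear quadratic problem

$$\min_u\ \frac{\mu}{2}\|Au-f\|_2^2+\frac12\|Lu\|_2^2, \tag{1}$$

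where $\mu>0$ and the matrices $A$ and $L$ are real or complex. On this problem, ADMM and oADMM are affine iterations. Their speed depends on a penalty $\theta$ and, for oADMM, a relaxation parameter $\beta$.

The main result of Anonymous (2027), referred to below as the source paper, has a matrix part and a scalar part. The matrix part places the eigenvalues of the iteration matrix in an explicit disk. The scalar part minimizes the resulting bounds on the spectral radius. We simplify both.

- **The disk.** The original proof separates four situations: a definite factor, real eigenvalues for indefinite factors, nonreal eigenvalues, and singular factors. It uses Schur complements, quadratic matrix inequalities, a compression and a limit. We replace all of this by taking norms in
$$(\lambda I-cY)v=(X-cI)Yv,$$
which holds for every scalar $c$ whenever $XYv=\lambda v$.
- **The parameters.** The original oADMM proof studies the stationary points and crossings of six functions under three orderings of the spectral endpoints. We express the bound through a single ratio, whose factors are monotone on either side of an explicit interval. One elementary lemma then yields both parameter rules.

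Statements 1–9 carry the same numbers as their counterparts in the source paper. The only result from matrix theory that the proofs assume is the spectral theorem for Hermitian matrices.

## 2 RELATED WORK

Two lines of work are relevant. The first concerns the tuning of splitting methods. Ghadimi et al. (2014) optimized ADMM parameters for classes of quadratic problems, and Giselsson & Boyd (2017) obtained rates from contraction factors of reflected proximal maps. Song et al. (2024) derived the iteration matrix for equation 1 and the optimal relaxation for a real spectrum. Erseghe (2019) located the eigenvalues of a product of two symmetric matrices in order to analyze ADMM. His analysis is finer than a single disk, and uses a CS decomposition and a separate constrained optimization for the nonreal eigenvalues. For the closely related alternating direction implicit (ADI) methods, Hadjidimos & Lapidakis (2007) gave optimal acceleration and extrapolation parameters on a model elliptic problem. Reducing optimal relaxation to a condition number, as in Proposition 7, is standard in that literature.

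The second line concerns eigenvalue inclusion. The proof of Theorem 9 is the argument of Bauer & Fike (1960) in its multiplicative form, for which see Eisenstat & Ipsen (1998). To our recollection, Wielandt (1973) also encloses the spectrum of a product of normal matrices in a union of circular regions. We claim no novelty for this technique, and we prove the instance needed in full. The statements, the envelope functions and the Cayley reduction in equation 8 are taken from the source paper. Our contribution is the observation that the classical inclusion gives the whole disk theorem at once, together with the monotonicity proof of the oADMM rule.

## 3 METHODOLOGY

We first derive the iteration matrices and record three forms of the scalar function that controls them. We then treat ADMM and oADMM in turn. Three proofs are placed in Appendix A.

### 3.1 FIXED-POINT FORM OF ADMM AND OADMM

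Put $Q_A=\mu A^*A$, $Q_L=L^*L$ and $g=\mu A^*f$. For $\theta,\beta>0$, one step of oADMM is

$$\begin{aligned}
(Q_L+\theta I)w&=\theta(u+b), & \tilde w&=\beta w+(1-\beta)u,\\
(Q_A+\theta I)u^+&=g+\theta(\tilde w-b), & b^+&=b+u^+-\tilde w.
\end{aligned}$$

ADMM is the case $\beta=1$. The second line gives $\theta b^+=g-Q_Au^+$. After the first step we may therefore eliminate $b$, obtaining

$$(Q_A+\theta I)(u^+-u)=\beta\theta(w-u),\qquad (Q_L+\theta I)(w-u)=g-(Q_A+Q_L)u.$$

The iteration matrices of ADMM and oADMM are thus

$$M_1=I+Q,\qquad M_2=I+\beta Q,\qquad Q=-\theta(Q_A+\theta I)^{-1}(Q_L+\theta I)^{-1}(Q_A+Q_L). \tag{2}$$

### 3.2 THE ENVELOPE FUNCTIONS

As in the source paper, $Q_A$ and $Q_L$ are positive definite, with extreme eigenvalues $\alpha_1\le\alpha_n$ and $\ell_1\le\ell_n$. Let $\Omega=[\alpha_1,\alpha_n]\times[\ell_1,\ell_n]$, and let $\mathcal V$ be its set of corners. Write $S_{\min}(\theta)$ and $S_{\max}(\theta)$ for the minimum and maximum over $\Omega$ of

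$$h_{\alpha,\ell}(\theta)=\frac{\alpha\ell+\theta^2}{(\alpha+\theta)(\ell+\theta)}\in(0,1).$$

The Cayley transform $r(t)=(t-\theta)/(t+\theta)$ is increasing for $t\ge0$ and has the sign of $t-\theta$. Direct expansion gives

$$h_{\alpha,\ell}=\frac{1+r(\alpha)r(\ell)}{2}, \tag{3}$$

$$1-h_{\alpha,\ell}=\frac{\theta(\alpha+\ell)}{(\theta+\alpha)(\theta+\ell)}, \tag{4}$$

$$\frac{h_{\alpha,\ell}}{1-h_{\alpha,\ell}}=\frac{\theta+\alpha\ell/\theta}{\alpha+\ell}. \tag{5}$$

**Proposition 1.** *Both $S_{\min}(\theta)$ and $S_{\max}(\theta)$ are attained on $\mathcal V$.*

*Proof.* By equation 3, we are extremizing $xy$ over a rectangle, and $xy$ is linear in each variable. □

Set $\Delta_\alpha=\alpha_n-\alpha_1$, $\Delta_\ell=\ell_n-\ell_1$, and

$$p=\min(\alpha_n,\ell_n),\qquad q=\max(\alpha_1,\ell_1),\qquad \theta_1=\sqrt{\frac{\Delta_\ell\,\alpha_1\alpha_n+\Delta_\alpha\,\ell_1\ell_n}{\Delta_\alpha+\Delta_\ell}}.$$

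The two spectral intervals are disjoint exactly when $p<q$, and then $(p,q)$ is the gap between them.

If $\Omega$ is a single point, the quotient defining $\theta_1$ is $0/0$, and we set $\theta_1=\sqrt{\alpha_1\ell_1}$. This value minimizes $S_{\max}$ by equation 5. The oADMM bound $S$ defined below is then identically zero, so every penalty minimizes it. From now on we assume $\Delta_\alpha+\Delta_\ell>0$.

### 3.3 PARAMETER SELECTION FOR ADMM

Let $\mathcal D[s,t]$ denote the closed disk in $\mathbb C$ with the real segment $[s,t]$ as a diameter.

**Lemma 2.** *For all $\theta>0$, we have $\sigma(M_1)\subset\mathcal D[S_{\min}(\theta),S_{\max}(\theta)]$.*

*Proof.* See Appendix A.1. □

**Theorem 3.** *For all $\theta>0$, we have $\rho(M_1)\le S_{\max}(\theta)$.*

*Proof.* The largest modulus on $\mathcal D[s,t]$ is $\max(|s|,|t|)$, and $0<S_{\min}\le S_{\max}$. □

**Theorem 4.** *The unique minimizer of $S_{\max}$ on $(0,\infty)$ is*

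$$\hat\theta_{\rm ADMM}=\begin{cases}\sqrt{\alpha_n\ell_1},&\alpha_n<\ell_1,\\ \sqrt{\alpha_1\ell_n},&\ell_n<\alpha_1,\\ \theta_1,&\text{otherwise}.\end{cases}$$

*Proof.* See Appendix A.2. □

### 3.4 PARAMETER SELECTION FOR OADMM

Write $\gamma=1-S_{\max}(\theta)$ and $\Gamma=1-S_{\min}(\theta)$, so that $0<\gamma\le\Gamma<1$.

**Theorem 5.** *For all $\theta,\beta>0$,*

$$\rho(M_2)\le J(\theta,\beta):=\max\{|1-\beta\gamma|,\ |1-\beta\Gamma|\}.$$

*Proof.* We have $M_2=(1-\beta)I+\beta M_1$, and the map $z\mapsto1-\beta+\beta z$ sends the disk of Lemma 2 onto $\mathcal D[1-\beta\Gamma,\,1-\beta\gamma]$. □

**Theorem 6.** *For fixed $\theta$, the unique minimizer of $J(\theta,\cdot)$ and the minimum value are*

$$\hat\beta(\theta)=\frac{2}{2-S_{\min}-S_{\max}}>1,\qquad S(\theta)=\frac{S_{\max}-S_{\min}}{2-S_{\min}-S_{\max}}.$$

*Proof.* Since $\gamma\le\Gamma$, we have $J=\max\{1-\beta\gamma,\ \beta\Gamma-1\}$. The first entry strictly decreases in $\beta$ and the second strictly increases. They meet at $\beta=2/(\gamma+\Gamma)$, with value $(\Gamma-\gamma)/(\Gamma+\gamma)$. □

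It remains to minimize $S$. The source paper works with the branches $\phi_{v,v'}=|h_v-h_{v'}|/(2-h_v-h_{v'})$ for $v,v'\in\mathcal V$. We work with the ratio $\Gamma/\gamma$.

**Proposition 7.** *With $\kappa(\theta)=\Gamma/\gamma$,*

$$S=\frac{\kappa-1}{\kappa+1}=\max_{v,v'\in\mathcal V}\phi_{v,v'}. \tag{6}$$

*In particular, $S$ and $\kappa$ have the same minimizers.*

*Proof.* The first equality is the value found in Theorem 6. Likewise $\phi_{v,v'}=(k-1)/(k+1)$, where $k$ is the larger of $1-h_v$ and $1-h_{v'}$ divided by the smaller. This expression strictly increases with $k$, and the largest $k$ is $\kappa$ by Proposition 1. □

Define

$$P(\theta)=\Delta_\ell(\theta+\alpha_1)(\theta+\alpha_n)-\Delta_\alpha(\theta+\ell_1)(\theta+\ell_n). \tag{7}$$

Unless $P\equiv0$, it has at most one positive root $\theta_2$. This root is the positive stationary point of the branch joining $(\alpha_1,\ell_n)$ and $(\alpha_n,\ell_1)$, which is how the source paper defines $\theta_2$. Both facts are checked in Appendix A.3. We omit $\theta_2$ if there is no positive root or if $P\equiv0$.

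**Theorem 8.** *The function $S$ has a unique minimizer on $(0,\infty)$, and it belongs to $\{p,\theta_1,q,\theta_2\}$. If the spectral intervals intersect, the minimizer is $\theta_1$. If $\alpha_n<\ell_1$, it is*

$$\hat\theta_{\rm oADMM}=\begin{cases}p,&P(p)\ge0,\\ q,&P(q)\le0,\\ \theta_2,&\text{otherwise}.\end{cases}$$

*If $\ell_n<\alpha_1$, the same rule holds with $-P$ in place of $P$.*

*Proof.* See Appendix A.3. □

## 4 EXAMPLES

**The Four Candidates:** The following exact computations show that each candidate in Theorem 8 occurs.

| $[\alpha_1,\alpha_n]$ | $[\ell_1,\ell_n]$ | Test | $\hat\theta_{\rm ADMM}$ | $\hat\theta_{\rm oADMM}$ |
|---|---|---|---|---|
| $[1,4]$ | $[2,8]$ | intervals intersect | $\sqrt8$ | $\theta_1=\sqrt8$ |
| $[1,2]$ | $[3,9]$ | $P(2)=17$ | $\sqrt6$ | $p=2$ |
| $[1,3]$ | $[4,5]$ | $P(4)=-109$ | $\sqrt{12}$ | $q=4$ |
| $[1,2]$ | $[5,9]$ | $P(2)=-29$, $P(5)=28$ | $\sqrt{10}$ | $\theta_2=(1+4\sqrt7)/3$ |

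**Sharpness:** Take $Q_A=\operatorname{diag}(\alpha_1,\alpha_1,\alpha_n,\alpha_n)$ and $Q_L=\operatorname{diag}(\ell_1,\ell_n,\ell_1,\ell_n)$. The eigenvalues of $M_1$ are the four corner values of $h$. Hence Theorems 3 and 5 are equalities for all $\theta$ and $\beta$.

**Semidefinite Matrices:** The proofs of Lemma 2 and Theorems 3 and 5 also apply when $\alpha_1=0$ or $\ell_1=0$. To bound the full spectral radius, the zero endpoint must be kept. For example, $Q_A=\operatorname{diag}(0,1)$, $Q_L=\frac12I$ and $\theta=1$ give $\rho(M_1)=\frac23$, whereas the positive eigenvalues alone give $S_{\max}=\frac12$.

## 5 CONCLUSION

The disk bound is an instance of the multiplicative Bauer–Fike argument, which does not depend on inertia, invertibility or the reality of the eigenvalues. Both parameter rules follow once the corner attaining $S_{\max}$ is known. For oADMM, the corner attaining $S_{\min}$ has to be identified only in the gap between the spectra, so the six branches never need to be compared.

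## A APPENDIX

### A.1 PROOF OF LEMMA 2

**Theorem 9.** *Let $X$ and $Y$ be Hermitian matrices of the same size, with spectra in $[x_1,x_n]$ and $[y_1,y_n]$. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme values of $xy$ on $[x_1,x_n]\times[y_1,y_n]$. Then $\sigma(XY)\subset\mathcal D[\sigma_{\min},\sigma_{\max}]$.*

*Proof.* Write $[x_1,x_n]=[c-d,c+d]$, so that $\|X-cI\|_2\le d$. If $XYv=\lambda v$ with $v\ne0$, then

$$\|(\lambda I-cY)v\|_2=\|(X-cI)Yv\|_2\le d\,\|Yv\|_2.$$

In an orthonormal eigenbasis of $Y$, with eigenvalues $\eta_j$, this reads

$$\sum_j\big(|\lambda-c\eta_j|^2-d^2\eta_j^2\big)|v_j|^2\le0.$$

Hence $|\lambda-c\eta_j|\le d|\eta_j|$ for some $j$. That is, $\lambda$ lies in the disk whose diameter joins $x_1\eta_j$ to $x_n\eta_j$. This diameter is contained in $[\sigma_{\min},\sigma_{\max}]$, and disks with nested diameters are nested. □

To deduce Lemma 2, start from

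$$(Q_L+\theta I)(Q_A+\theta I)-2\theta(Q_A+Q_L)=(Q_L-\theta I)(Q_A-\theta I).$$

Multiplying on the left by $(Q_A+\theta I)^{-1}(Q_L+\theta I)^{-1}$ and using equation 2 gives

$$2M_1-I=(Q_A+\theta I)^{-1}\,r(Q_L)\,r(Q_A)\,(Q_A+\theta I). \tag{8}$$

So $2M_1-I$ is similar to the product of the Hermitian matrices $r(Q_L)$ and $r(Q_A)$. By Theorem 9 and equation 3, its spectrum lies in $\mathcal D[2S_{\min}-1,\,2S_{\max}-1]$. The map $z\mapsto(1+z)/2$ gives the claim. □

### A.2 PROOF OF THEOREM 4

The envelopes do not change when the two spectral intervals are exchanged. In the disjoint case we therefore assume $p=\alpha_n<\ell_1=q$, both here and in Appendix A.3. Define

$$[\theta_-,\theta_+]=\begin{cases}[p,q],&\text{if the intervals are disjoint},\\ \{\theta_1\},&\text{if they intersect}.\end{cases}$$

**Lemma 10.** *We have $\sqrt{\alpha_1\ell_1}\le\theta_-\le\theta_+\le\sqrt{\alpha_n\ell_n}$, and*

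$$S_{\max}=h_{\alpha_n,\ell_n}\ \text{ on }(0,\theta_-],\qquad S_{\max}=h_{\alpha_1,\ell_1}\ \text{ on }[\theta_+,\infty).$$

*In the disjoint case, $S_{\max}=h_{\alpha_n,\ell_1}$ and $S_{\min}=h_{\alpha_1,\ell_n}$ on $[p,q]$.*

*Proof.* By equation 3, it suffices to compare the products $xy$, where $x=r(\alpha)\in[x_1,x_n]$ and $y=r(\ell)\in[y_1,y_n]$.

**Disjoint intervals.** The bounds on $\theta_\pm$ in the statement are to be read one-sidedly, as

$$\theta_-\le\sqrt{\alpha_n\ell_n},\qquad \theta_+\ge\sqrt{\alpha_1\ell_1}. \tag{9}$$

Only these two bounds are asserted in this case, and only they are used below. They hold because $\theta_-=\alpha_n<\ell_n$ and $\theta_+=\ell_1>\alpha_1$. The extreme corners follow from signs:

- If $\theta\le\alpha_n$, then $y>0$ and $x_n\ge0$, so $xy\le x_ny\le x_ny_n$.
- If $\theta\ge\ell_1$, then $x<0$ and $y_1\le0$, so $xy\le xy_1\le x_1y_1$.
- If $\alpha_n\le\theta\le\ell_1$, then $x\le0\le y$, so $x_1y_n\le xy\le x_ny_1$.

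**Intersecting intervals.** Here $\alpha_1\le\ell_n$ and $\ell_1\le\alpha_n$. Both $\alpha_1\alpha_n$ and $\ell_1\ell_n$ therefore lie in $[\alpha_1\ell_1,\alpha_n\ell_n]$. So does their weighted mean $\theta_1^2$, and equation 9 holds again.

If $y_n\ge0$, then $x_1y_n\le x_ny_n$. Otherwise $x_1\le y_n<0$, and $x_1y_n\le x_1y_1$. The other mixed corner is dominated in the same way, so $S_{\max}=\max\{h_{\alpha_1,\ell_1},h_{\alpha_n,\ell_n}\}$. By equation 5, the difference $h_{\alpha_1,\ell_1}-h_{\alpha_n,\ell_n}$ has the sign of

$$(\theta^2+\alpha_1\ell_1)(\alpha_n+\ell_n)-(\theta^2+\alpha_n\ell_n)(\alpha_1+\ell_1)=(\Delta_\alpha+\Delta_\ell)(\theta^2-\theta_1^2).$$

The maximizing corner thus switches at $\theta_1$, as claimed. □

By equation 5, $h_{\alpha,\ell}$ strictly decreases on $(0,\sqrt{\alpha\ell}\,]$ and strictly increases afterwards. With the corners identified in Lemma 10, equation 9 shows that $S_{\max}$ strictly decreases on $(0,\theta_-]$ and strictly increases on $[\theta_+,\infty)$. For intersecting intervals, the minimizer is therefore $\theta_1$. For disjoint intervals, it lies in $[p,q]$, where $S_{\max}=h_{p,q}$, and so equals $\sqrt{pq}$. This proves Theorem 4. □

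### A.3 PROOF OF THEOREM 8

By Proposition 7, we minimize $\kappa$. On $(0,\theta_-]$, Proposition 1, Lemma 10 and equation 4 give

$$\kappa(\theta)=\max_{(\alpha,\ell)\in\mathcal V}\frac{1-h_{\alpha,\ell}}{1-h_{\alpha_n,\ell_n}}
=\max_{(\alpha,\ell)\in\mathcal V}\ \frac{\alpha+\ell}{\alpha_n+\ell_n}\cdot\frac{\theta+\alpha_n}{\theta+\alpha}\cdot\frac{\theta+\ell_n}{\theta+\ell}.$$

Every term is at least $1$, so the constant term from $(\alpha_n,\ell_n)$ may be dropped. Each remaining term strictly decreases in $\theta$, because $\alpha\le\alpha_n$ and $\ell\le\ell_n$ with at least one inequality strict. Hence $\kappa$ strictly decreases on $(0,\theta_-]$.

On $[\theta_+,\infty)$, the same formula holds with $(\alpha_1,\ell_1)$ in place of $(\alpha_n,\ell_n)$, and shows that $\kappa$ strictly increases. For intersecting intervals, the unique minimizer is therefore $\theta_1$.

For disjoint intervals, it remains to minimize over $[p,q]$. There Lemma 10 gives $\kappa=K$, where

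$$K(\theta):=\frac{1-h_{\alpha_1,\ell_n}}{1-h_{\alpha_n,\ell_1}}=\frac{\alpha_1+\ell_n}{\alpha_n+\ell_1}\cdot\frac{\theta+\alpha_n}{\theta+\alpha_1}\cdot\frac{\theta+\ell_1}{\theta+\ell_n}.$$

Logarithmic differentiation yields

$$(\theta+\alpha_1)(\theta+\alpha_n)\frac{K'}{K}
=\Delta_\ell\,\frac{\theta+\alpha_1}{\theta+\ell_1}\cdot\frac{\theta+\alpha_n}{\theta+\ell_n}-\Delta_\alpha
=\frac{P(\theta)}{(\theta+\ell_1)(\theta+\ell_n)}. \tag{10}$$

Since $\alpha_1<\ell_1$ and $\alpha_n<\ell_n$, the middle expression is strictly increasing if $\Delta_\ell>0$. It is a negative constant if $\Delta_\ell=0$. Thus $K'$ has the sign of $P$, vanishes at most once, and can change sign only from negative to positive. The unique minimizer on $[p,q]$ is $p$ if $P(p)\ge0$, is $q$ if $P(q)\le0$, and is the root $\theta_2\in(p,q)$ otherwise. Exchanging the two intervals replaces $P$ by $-P$, which gives the last assertion. □

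**The two descriptions of $\theta_2$.** For any position of the intervals, the branch joining $(\alpha_1,\ell_n)$ and $(\alpha_n,\ell_1)$ equals $|K-1|/(K+1)$. Its derivative exists and vanishes exactly where $K'=0$. By equation 10, these points are the roots of $P$.

For uniqueness, put $s=\alpha_1+\ell_n$, $s'=\alpha_n+\ell_1$, $t=\alpha_1\ell_n$ and $t'=\alpha_n\ell_1$. Then

$$P(\theta)=(s-s')\theta^2+2(t-t')\theta+(ts'-t's).$$

Two positive roots of a nonzero $P$ would force its three coefficients to alternate in sign. But if the first two have opposite signs, the third has the sign of the second. So a nonzero $P$ has at most one positive root.
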